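\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Truncated Cauchy Smoothed Functional Algorithm Can Converge to a Global Maximum: Sharp Gain Thresholds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the truncated Cauchy smoothed functional algorithm of Mondal, Prashanth and Bhatnagar can converge to a maximum of the function it is minimizing. The step-size and smoothing parameter decay as $k^{-\alpha}$ and $k^{-\phi}$ and obey the usual summability conditions. The noise is additive and i.i.d., with a density and four moments. The objective is of class $C^r$, $3\le r\le\infty$, with bounded second and third derivatives. We show that the threshold is
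\[
\min\{\alpha-2\phi,\ 1-\alpha+2\phi\}=\min\{r,8\}\,\phi .
\]
If the left side is smaller, then in every dimension the iterates almost surely do not converge to a strict local maximum, however degenerate. If it is larger and the dimension is high enough ($d\ge 2r$ suffices for $r\le7$), we construct an objective on which suitably initialized iterates converge to the unique global maximum with probability arbitrarily close to one. Under Gaussian noise this has positive probability from every initial point. In high dimension, smoothness therefore moves the threshold up to the eighth derivative and no further. The same threshold holds for perturbations that are uniform on the sphere.
\end{abstract}

\section{Introduction}

Consider the problem of minimizing a smooth non-convex function $f\colon\R^d\to\R$ when a query at $x$ returns only a noisy value
\begin{equation}\label{eq:obs}
F(x,\xi)=f(x)+\xi .
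\end{equation}
Stochastic approximation methods for this problem go back to Kiefer and Wolfowitz \cite{KW}. Random directions stochastic approximation (RDSA) \cite{KC} and smoothed functional (SF) algorithms \cite{KK} reduce the cost of an iteration to two queries by perturbing all coordinates at once. Mondal, Prashanth and Bhatnagar \cite{MPB} introduced the truncated Cauchy SF (TCSF) algorithm, whose perturbation is a Cauchy vector conditioned to lie in the unit ball.

One advantage claimed for TCSF is that its own noise keeps it out of traps. Proposition~2 of the arXiv paper \cite{MPB} asserts almost sure convergence to a local minimum for $C^3$ objectives, and hence avoidance of saddle points and local maxima. Its proof uses a theorem of Pemantle \cite{Pem}, which covers only linearly unstable equilibria. Degenerate saddle points can attract even the exact gradient flow, as $f(x)=x^3$ shows. A local maximum is a better test, because no non-constant trajectory of the flow converges to one. We ask how far the guarantee extends to arbitrary local maxima.

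\paragraph{Our contributions.}
We work with power-law gains, bounded second and third derivatives, and i.i.d.\ noise (Assumptions~\ref{as:gain}--\ref{as:noise}). For step-size exponent $\alpha$ and smoothing exponent $\phi$, put
\begin{equation}\label{eq:theta}
\theta=\min\{\alpha-2\phi,\ 1-\alpha+2\phi\}.
\end{equation}
\textit{(a) Convergence to the worst point:} If $3\le r\le7$, $\theta>r\phi$ and $d\ge2r$, there is a $C^r$ objective on which TCSF can converge to the unique global maximum. Every other stationary point is a global minimum, and the assumptions of \cite[Proposition~2]{MPB} hold. For $d\ge6$ this disproves that proposition, even with the decay exponents used in the experiments of \cite{MPB}.
\\[0.5ex]
\textit{(b) A matching avoidance theorem:} If $3\le r\le7$ and $\theta\le r\phi$, then in every dimension each local maximum of a $C^r$ objective is the limit with probability zero. No curvature or growth condition at the maximum is needed.
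\\[0.5ex]
\textit{(c) Saturation at eight derivatives:} For $r\ge8$, local maxima are avoided when $\theta<8\phi$. When $\theta>8\phi$ and $d$ is large, avoidance fails for a $C^\infty$ objective that is a polynomial of degree eight near its maximum.

\paragraph{Comparison to related works.}
The avoidance theorems of \cite{Pem,BD} and their extensions \cite{MHKC,LY} use a direction of linear instability. Degenerate traps have been treated under additional structure, such as sign conditions on the mean field or a {\L}ojasiewicz inequality; see \cite{NH,Bra,Ben}. In our setting the Hessian may vanish, and the bias of the estimator may dominate both the gradient and the averaged noise near the maximum.

Ziyin et al.\ \cite{ZLSU} show that stochastic gradient descent can converge to a local maximum when its step-size is large and constant. With vanishing step-sizes, Li \cite{Li} and Li and Hu \cite{LH} construct non-smooth functions on which subgradient iterates with bounded noise converge to a non-minimizing point. Like them, we use a homogeneous function and rescale the iterates. They rescale by the step-size and find a periodic orbit, whereas we rescale by the smoothing parameter and find a potential well. Our objectives are smooth, and our traps survive Gaussian noise.

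Two further ideas come from other fields. That non-Gaussian smoothing can create extrema, while the heat equation obeys a maximum principle, is classical in scale-space theory \cite{Koe,BWBD}. Lemma~\ref{lem:volume} below is a discrete form of the fluctuation identities of Jarzynski and Crooks \cite{Jar,Cro}.

Section~\ref{sec:sf} describes the estimators, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.

\section{SF gradient estimation with bounded perturbations}\label{sec:sf}

\begin{definition}
In \emph{TCSF}, the perturbation $u$ has density $h(u)\propto(1+|u|^2)^{-(d+1)/2}$ on the unit ball, and the weight is $w(u)=(d+1)u/(1+|u|^2)$. In \emph{RDSA}, $u$ is uniform on the unit sphere and $w(u)=u$.
\end{definition}

From a deterministic point $x_{k_0}$ at an index $k_0\ge1$, with i.i.d.\ copies $u_k$ of $u$, the algorithm is
\begin{equation}\label{eq:alg}
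x_{k+1}=x_k-\gamma_k\,
\frac{F(x_k+\delta_ku_k,\xi_k^+)-F(x_k-\chi\delta_ku_k,\xi_k^-)}{(1+\chi)\delta_k}\,w(u_k).
\end{equation}
The choices $\chi=0$ and $\chi=1$ give the one-sided and balanced estimators of \cite{MPB}. Our results hold for both. We write the increment as $X_k=x_{k+1}-x_k=N_k-\gamma_kD_{\delta_k}(x_k,u_k)$, where
\[
D_\delta(x,u)=\frac{f(x+\delta u)-f(x-\chi\delta u)}{(1+\chi)\delta}\,w(u),\qquad
N_k=-\frac{\gamma_k}{\delta_k}\eta_kw(u_k),\qquad
\eta_k=\frac{\xi_k^+-\xi_k^-}{1+\chi}.
\]

\begin{proposition}\label{prop:mean}
There is a constant $c>0$ such that, for every $f\in C^1$,
\[
\E D_\delta(x,u)=c\nabla f_\delta(x),\qquad f_\delta(x)=\E f(x+\delta U),\qquad U=\sqrt S\,U^\circ .
\]
Here $U^\circ$ is uniform on the unit ball and independent of $S$. For RDSA, $S=1$. For TCSF, $S$ has density proportional to $s^{d/2}(1+s)^{-(d+3)/2}$ on $[0,1]$, and $U$ has density proportional to
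\begin{equation}\label{eq:K}
K(u)=\big((1+|u|^2)^{-(d+1)/2}-2^{-(d+1)/2}\big)_+ .
\end{equation}
\end{proposition}

\begin{proof}
By symmetry, $\E D_\delta(x,u)=\delta^{-1}\E[f(x+\delta u)w(u)]$ for both values of $\chi$. For RDSA the claim is then the divergence theorem, as in \cite{FKM}. For TCSF, $K$ is Lipschitz and $hw$ is a positive multiple of $-\nabla K$ almost everywhere, so we may integrate by parts. Finally,
\[
K(u)=(d+1)\int_0^1\mathbf 1\{|u|\le t\}\,t(1+t^2)^{-(d+3)/2}\,dt
\]
exhibits the law of $U$ as the stated mixture of uniform laws on balls.
\end{proof}

The smoothing density is thus the Cauchy density lowered by its boundary value. This accounts for a boundary term omitted in \cite[Proposition~1]{MPB}.

\section{Convergence results}\label{sec:results}

Fix $r\in\{3,4,\dots\}\cup\{\infty\}$. Unless stated otherwise, each result applies to both TCSF and RDSA.

\begin{assumption}\label{as:gain}
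$\gamma_k=\gamma_0k^{-\alpha}$ and $\delta_k=\delta_0k^{-\phi}$, where $\gamma_0,\delta_0,\phi>0$ and $\frac12+\phi<\alpha\le1$.
\end{assumption}

\begin{assumption}\label{as:f}
$f\in C^r(\R^d)$, and its second and third derivatives are bounded.
\end{assumption}

\begin{assumption}\label{as:noise}
The variables $\xi_k^\pm$ are i.i.d.\ and independent of the perturbations. They have mean zero, a density and a finite fourth moment.
\end{assumption}

For power-law gains, Assumption~\ref{as:gain} is exactly the requirement of \cite{MPB} that $\gamma_k,\delta_k\to0$, $\sum\gamma_k=\infty$ and $\sum(\gamma_k/\delta_k)^2<\infty$. It implies $0<\theta\le\frac12$.

\subsection{Convergence to a maximum}

\begin{theorem}[Traps]\label{thm:trap}
Let Assumptions~\ref{as:gain} and \ref{as:noise} hold with $\theta>\min\{r,8\}\phi$. If $r\le7$, let $d\ge2r$ for TCSF and $d\ge2$ for RDSA. If $r\ge8$, let $d\ge d_0$, where $d_0$ is an absolute constant. Then there are a bounded $f$ satisfying Assumption~\ref{as:f} and a non-empty open set $O\subset\R^d$ with the following properties.
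\begin{enumerate}
\item[(a)] The origin is the unique global maximum of $f$, and all other stationary points are global minima. If $r\ge8$, then $f\in C^\infty$ and $f$ is a polynomial of degree eight near the origin.
\item[(b)] For every initialization, $\sup_k|x_k|<\infty$ almost surely.
\item[(c)] $\displaystyle\lim_{k_0\to\infty}\ \inf_{x\in\delta_{k_0}O}\Prob(x_k\to0\mid x_{k_0}=x)=1$.
\item[(d)] If the noise density is everywhere positive, then $\Prob(x_k\to0)>0$ for every $k_0$ and every $x_{k_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:trap}.
\end{proof}

\begin{remark}
Beyond the conditions on gains and derivatives, \cite[Proposition~2]{MPB} assumes bounded iterates, bounded second moments of the noise and function values, and non-degenerate noise with a limiting variance. These hold here by part (b), the boundedness of $f$, and Assumption~\ref{as:noise}. The Hessian of $f$ vanishes at the origin, so there is no conflict with \cite{Pem}.
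\end{remark}

\subsection{Avoidance of maxima}

\begin{theorem}[Avoidance]\label{thm:avoid}
Let Assumptions~\ref{as:gain}--\ref{as:noise} hold. Suppose that
\begin{enumerate}
\item[(i)] $r\le7$ and $\theta\le r\phi$; or
\item[(ii)] $r\ge8$ and $\theta<8\phi$; or
\item[(iii)] the algorithm is TCSF and $d=1$.
\end{enumerate}
Then $\Prob(x_k\to x^*)=0$ for every local maximum $x^*$ of $f$ and every initialization.
\end{theorem}

\begin{proof}
See Section~\ref{sec:avoid}.
\end{proof}

A function has at most countably many strict local maxima. Under the conditions of Theorem~\ref{thm:avoid}, the iterates therefore almost surely converge to none of them. The two theorems together give the following.

\begin{corollary}
Let $3\le r\le7$ and $d\ge2r$, and let Assumptions~\ref{as:gain} and \ref{as:noise} hold. TCSF almost surely avoids convergence to strict local maxima, for all initializations and all $f$ satisfying Assumption~\ref{as:f}, if and only if
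\[
\alpha\le(r+2)\phi\quad\text{or}\quad\alpha\ge1-(r-2)\phi .
\]
\end{corollary}

\begin{remark}
The table shows the outcome for some choices of exponents, in the dimensions covered by Theorem~\ref{thm:trap}.
\begin{center}
\begin{tabular}{llccc}
\hline
$(\alpha,\phi)$ & & $\theta/\phi$ & Trap exists & Maxima avoided\\
\hline
$(1,\,1/6)$ & best asymptotic rate in \cite{MPB} & $2$ & never & $r\ge3$\\
$(0.602,\,0.101)$ & practical choice in \cite{Spa} & $400/101$ & $r=3$ & $r\ge4$\\
$(0.6,\,0.09)$ & experiments in \cite{MPB} & $14/3$ & $r=3,4$ & $r\ge5$\\
$(0.6,\,0.05)$ & slower smoothing decay & $10$ & every $r$ & no $r$\\
\hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
The threshold has a simple heuristic explanation. Smoothing can create a well of depth about $\delta^m$ and width about $\delta$ beside a maximum, and the well moves toward the maximum as $\delta$ decreases. The iterate keeps up with the well if $\gamma_k\delta_k^{m-2}\gg1/k$. The noise fails to eject it if $\delta_k^m\gg\gamma_k/\delta_k^2$. Together these say $\theta>m\phi$. The work lies in finding which exponents $m$ are possible, and in excluding every other route to the maximum.
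\end{remark}

\section{Convergence proofs}\label{sec:proofs}

We write $\E_k$ for conditional expectation given the past up to $x_k$. The letter $C$ denotes deterministic constants independent of $k$, and $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants. Both proofs use the following estimate.

\begin{lemma}\label{lem:radius}
For RDSA, and for TCSF with $d\ge2$,
\[
1\le\frac{\E S^{j-1}\,\E S^{j+1}}{(\E S^j)^2}\le1+\frac2{d+2j}\qquad(j=1,2).
\]
Moreover, $\E(1-S)^4=O(d^{-4})$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Only TCSF needs an argument. Let $S_j$ have density proportional to $s^{j-1}$ times that of $S$. The ratio in the statement is $\E S_j^2/(\E S_j)^2\ge1$. The density of $S_j$ is proportional to
\[
s^{a-1}\Big(\frac{\sqrt s}{1+s}\Big)^{(d+3)/2},\qquad a=j+\frac{d-3}4 .
\]
The second factor increases on $[0,1]$. Hence $F_j(s)/s^a$ increases, where $F_j$ is the distribution function of $S_j$.

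The variable $B=F_j(S_j)^{1/a}$ has law $\mathrm{Beta}(a,1)$, and $B/S_j$ is an increasing function of $S_j$ that is at most one. So $B/\E B-S_j/\E S_j$ has mean zero and changes sign once, from negative to positive. Its product with the increasing function $B/\E B+S_j/\E S_j$ therefore has non-negative mean. This gives
\[
\frac{\E S_j^2}{(\E S_j)^2}\le\frac{\E B^2}{(\E B)^2}=1+\frac1{a(a+2)} .
\]
The required inequality $a(a+2)\ge(d+2j)/2$ reads $d^2+2d\ge7$ for $j=1$ and $d^2+10d+33\ge0$ for $j=2$. For the last claim take $j=1$, so that $S_1=S$. Then $\E(1-S)^4\le\E(1-B)^4\le24a^{-4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}\label{sec:trap}

\begin{definition}
A \emph{profile of degree $m$} is a function $P$ that is positive and $C^\infty$ on $\R^d\setminus\{0\}$, is positively homogeneous of degree $m$, and has the following property. The function $W(y)=-\E P(y+U)$ satisfies $\min_AW<\min_{\partial A}W$ for some compact set $A\subset\{|y|>1\}$.
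\end{definition}

We first show that a profile traps the algorithm, and then construct profiles.

\subsubsection{From a profile to a trap}

\begin{lemma}\label{lem:track}
Let $P$ be a profile of degree $m>3$ with $\theta>m\phi$, and let $f=-P$ near the origin. Then Theorem~\ref{thm:trap}(c) holds for some non-empty open set $O$.
\end{lemma}

\begin{proof}
The function $W$ is $C^\infty$ near $A$. By Sard's theorem, its critical values on $A$ form a compact null set. So $(\min_AW,\min_{\partial A}W)$ contains an interval $[a,a+2\lambda]$, $\lambda>0$, with no such value. Put
\[
O=\{y\in A:W(y)<a\},\qquad A'=\{y\in A:W(y)<a+2\lambda\}.
\]
Both sets are open and non-empty, and $A'$ is at positive distance from $\partial A$.

Replace $\eta_k$ by $\eta_k\mathbf 1\{|\eta_k|\le k^{1/4}\}$, which is still symmetric. This changes the trajectory with probability at most $\sum_{k\ge k_0}\Prob(\eta_k^4>k)$, which tends to zero as $k_0\to\infty$.

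Let $y_k=x_k/\delta_k$. For $y$ near $A$ and small $\delta$ we have $f_\delta(\delta y)=\delta^mW(y)$. Also $\alpha>5\phi$, so $\alpha-2\phi>3\alpha/5>3/10$. Thus, for large $k$ and $y_k\in A'$,
\begin{gather*}
\E_k(y_{k+1}-y_k)=-c\gamma_k\delta_k^{m-2}\nabla W(y_k)+O(1/k),\\
\E_k|y_{k+1}-y_k|^2\le C\gamma_k^2\delta_k^{-4},\qquad |y_{k+1}-y_k|\le Ck^{-1/20}.
\end{gather*}
Fix $0<\epsilon<\min\{1/20,\ \alpha-(m+2)\phi\}$ and define
\[
\Xi_k=\exp\big(k^\epsilon(W(y_k)-a-2\lambda)\big),\qquad \sigma=\inf\{k\ge k_0:y_k\notin A'\}.
\]
Let $k_0$ be large, $y_{k_0}\in O$ and $k<\sigma$. If $W(y_k)<a$, then $\Xi_{k+1}\le e^{-\lambda k^\epsilon}$. Otherwise $|\nabla W(y_k)|$ is bounded below, and
\[
\Xi_{k+1}\le\Xi_k\exp\big((k+1)^\epsilon(W(y_{k+1})-W(y_k))\big).
\]
The exponent tends to zero uniformly. Taylor's formula gives, for some $c'>0$,
\[
\E_k\Xi_{k+1}\le\Xi_k\Big(1+(k+1)^\epsilon\big[-c'\gamma_k\delta_k^{m-2}+C/k+Ck^\epsilon\gamma_k^2\delta_k^{-4}\big]\Big)\le\Xi_k .
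\]
The last step uses $\alpha+(m-2)\phi<1$ and the choice of $\epsilon$. Since the steps are small, $y_\sigma\in A$ and $\Xi_\sigma\ge1$ when $\sigma<\infty$. Optional stopping yields
\[
\Prob(\sigma<\infty)\le e^{-2\lambda k_0^\epsilon}+\sum_{k\ge k_0}e^{-\lambda k^\epsilon},
\]
which tends to zero. On $\{\sigma=\infty\}$ we have $|x_k|\le C\delta_k\to0$.
\end{proof}

\subsubsection{Construction of profiles}

Write $U=(U_1,U')\in\R\times\R^{d-1}$. The vector $U'$ has a continuous density $\kappa(|\cdot|)$, with $\kappa$ positive and smooth on $(0,1)$. Stretching the first coordinate removes the smoothing in that direction.

\begin{lemma}\label{lem:stretch}
Let $Q\ge0$ be positively homogeneous of degree $m>0$ and $C^\infty$ away from the origin. Put $\Psi_Q(\tau,y)=\E Q(\tau,y+U')$. If $\max_{A_0}\Psi_Q>\max_{\partial A_0}\Psi_Q$ for a closed ball $A_0\subset\{\tau>0\}$, then
\[
P(t,y)=Q(t/R,y)+\epsilon|(t,y)|^m
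\]
is a profile for suitable $R,\epsilon>0$.
\end{lemma}

\begin{proof}
As $R\to\infty$, $\E Q(\tau+U_1/R,y+U')\to\Psi_Q(\tau,y)$ uniformly on $A_0$. Take $A=\{(R\tau,y):(\tau,y)\in A_0\}$ with $R$ large, and then take $\epsilon$ small.
\end{proof}

\begin{lemma}\label{lem:ring}
Let $m>0$ and $n=m+d-1$. A profile of degree $m$ exists if, for some $s\in(0,1)$,
\begin{equation}\label{eq:ring}
s\kappa'(s)+n\kappa(s)=0,\qquad \kappa''(s)+\frac{d-2}{s}\kappa'(s)<0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be uniform on the unit sphere of $\R^{d-1}$, and put $\Psi(\tau,y)=\tau^n\E\kappa(|\tau z-y|)$. This function is invariant under orthogonal maps of $y$. So at $(s,0)$ its $y$-gradient and mixed derivatives vanish, and its $y$-Hessian is a multiple of the identity. The trace of that Hessian is $s^n(\kappa''+(d-2)\kappa'/s)<0$. By \eqref{eq:ring}, we also have $\partial_\tau\Psi(s,0)=0$, $\kappa'(s)<0$ and
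\[
\partial_\tau^2\Psi(s,0)=s^n\Big(\kappa''(s)+\frac{n+1}s\kappa'(s)\Big)<0 .
\]
Thus $(s,0)$ is a strict local maximum of $\Psi$.

Let $\omega$ be a smooth, compactly supported mollification of the law of $z$. Set $Q(\tau,y)=\tau^m\omega(y/\tau)$ for $\tau>0$, and $Q=0$ otherwise. Then $Q$ is smooth away from the origin, and for $\tau>0$,
\[
\Psi_Q(\tau,y)=\tau^n\int\omega(z')\,\kappa(|\tau z'-y|)\,dz' .
\]
This tends to $\Psi$ locally uniformly as the mollification shrinks. Apply Lemma~\ref{lem:stretch}.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $3\le r\le7$, with $d\ge2r$ for TCSF and $d\ge2$ for RDSA. Then a profile of degree $m$ exists for all $m>r$ sufficiently close to $r$.
\end{lemma}

\begin{proof}
For RDSA, $\kappa(s)\propto\sqrt{1-s^2}$ has $\kappa',\kappa''<0$, and $-s\kappa'/\kappa=s^2/(1-s^2)$ takes every positive value. So \eqref{eq:ring} can be satisfied.

For TCSF, put $v=1-s^2$ and $p=(d+1)/2$. By \eqref{eq:K}, $\kappa(s)$ is a constant multiple of
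\[
G(v)=\int_{-\sqrt v}^{\sqrt v}\Big[\Big(1-\frac{v-t^2}2\Big)^{-p}-1\Big]dt=\sum_{j\ge1}c_jv^{j+1/2},
\qquad c_1=\frac{2p}3,\quad\frac{c_{j+1}}{c_j}=\frac{p+j}{2j+3}.
\]
The recurrence gives $(2-v)G'=\frac d2G+(d+1)\sqrt v$. Differentiating and eliminating $\sqrt v$, we get
\begin{equation}\label{eq:ode}
2v(2-v)G''=\big((d+1)v+2\big)G'-\tfrac d2G .
\end{equation}
The conditions \eqref{eq:ring} become
\[
2(1-v)G'=nG,\qquad 2(1-v)G''<(d-1)G' .
\]
The first has a solution $v\in(0,1)$, because $2(1-v)G'/G$ tends to $\infty$ at $0$ and vanishes at $1$. At such a solution, \eqref{eq:ode} turns the second into
\[
\Pi(v):=2v^2+(d-1)v-2+\zeta(1-v)^2>0,\qquad\zeta=d/n<1 .
\]
The expression $\Pi$ increases in $v\in(0,1)$ and in $\zeta$.

We next bound $v$ from below, assuming $m\le(d+5)/2$. From $vG'/G\ge3/2$ we get $v\ge3/(n+3)$, and so $c_2v/c_1=(d+3)v/10\ge1/5$. The first term of the series therefore contributes at most $5/6$ of $G$. Hence $vG'/G\ge\frac56\cdot\frac32+\frac16\cdot\frac52=\frac53$, which gives
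\[
v\ge v_0:=\frac{10}{3n+10}.
\]
By continuity in $m$, it suffices to show $\Pi(v_0)>0$ when $m=r\le d/2$. If $d=6$, then $\zeta=3/4$, $v_0=5/17$ and $\Pi(v_0)=5/289$. If $d\ge7$, then $\zeta\ge2/3$ and $v_0\ge20/(9d+14)$, so
\[
3\Pi(v_0)\ge\frac{3200+(9d+14)(24d-196)}{(9d+14)^2}.
\]
The numerator is $1044$ for $d=7$, is $2856$ for $d=8$, and exceeds $3200$ for $d\ge9$.
\end{proof}

\begin{lemma}\label{lem:poly}
For all sufficiently large $d$, there is a polynomial profile of degree eight.
\end{lemma}

\begin{proof}
Let $\epsilon=d^{-3/4}$, and put
\[
p(a,\rho)=\big(\epsilon^{-2}(a-\rho)^2-a^2\big)^2,\qquad Q(\tau,y)=p(\tau^2,|y|^2).
\]
By Lemma~\ref{lem:stretch}, it suffices to find a strict local maximum of $\Psi_Q$ with $\tau>0$. In what follows, $p$ and its partial derivatives are evaluated at $\rho=|U'|^2$. We have
\[
0\le1-\rho\le(1-S)+(1-|U^\circ|^2)+(U_1^\circ)^2 .
\]
Each term has $L^4$ norm $O(1/d)$, by Lemma~\ref{lem:radius} and the moments of the uniform law on the ball. Hence $(1-\rho)/\epsilon\to0$ in $L^4$ as $d\to\infty$.

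It follows that the polynomial $b\mapsto\E p(1+\epsilon b,\rho)$ converges coefficientwise to $(b^2-1)^2$. For large $d$ it therefore has a non-degenerate local maximum $b_d$, with $b_d\to0$. Put $a=1+\epsilon b_d$ and $Z=(a-\rho)/\epsilon$, so that $Z\to0$ in $L^4$. Direct differentiation gives
\[
p_a+p_\rho=-4a(Z^2-a^2),\qquad p_{\rho\rho}=\epsilon^{-2}(12Z^2-4a^2).
\]
Since $\E p_a=0$, we obtain $\E p_\rho\to4$. Therefore
\[
\Delta_y\Psi_Q(\sqrt a,0)=2(d-1)\E p_\rho+4\E[\rho\,p_{\rho\rho}]=O(d)-(16+o(1))d^{3/2}<0
\]
for large $d$. By the symmetry in $y$ used in Lemma~\ref{lem:ring}, $(\sqrt a,0)$ is a strict local maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
If $r\le7$, take a profile $P$ of degree $m\in(r,\theta/\phi)$ from Lemma~\ref{lem:finite}. If $r\ge8$, take the polynomial from Lemma~\ref{lem:poly}. In either case $P\in C^r(\R^d)$. Let $\Upsilon$ be smooth, with $\Upsilon(t)=t$ on $[0,1]$, $\Upsilon'>0$ on $[0,2)$ and $\Upsilon$ constant on $[2,\infty)$. Set $f=-\Upsilon\circ P$.

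This function is constant outside a ball, so it is bounded and satisfies Assumption~\ref{as:f}. Euler's identity $x\cdot\nabla P=mP$ gives (a). Lemma~\ref{lem:track} gives (c).

For (b), the series $\sum N_k$ converges almost surely, being an $L^2$-bounded martingale. The terms $\gamma_kD_{\delta_k}(x_k,u_k)$ are uniformly bounded and vanish when $x_k$ lies outside a fixed ball. Considering the last visit to that ball gives $\sup_n|x_n|\le|x_{k_0}|+C+2\sup_n|\sum_{k\le n}N_k|$.

For (d), the next iterate is a continuous function of $(u_k,\eta_k)$ that maps the support of this pair onto $\R^d$. Thus $\Prob(x_k\in\delta_kO)>0$ for every $k>k_0$. Now apply (c) and the Markov property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avoid}}\label{sec:avoid}

Assume that $x^*=0$ and $f(0)=0$. Fix a closed ball $\B$ centred at the origin with $f\le0$ on $2\B$. Then $f_\delta\le0$ on $\B$ for small $\delta$.

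We first show that $f_\delta$ nearly satisfies a one-sided heat equation. We then define a process $L_n$ that must become very negative if the iterates concentrate at a point. Finally we use the heat inequality to bound $L_n$ from below.

\subsubsection{An approximate maximum principle}

Let $\mu>0$ and $\beta\ge0$, and let $e\ge0$ be a non-decreasing function. Call $(\mu,\beta,e)$ \emph{admissible} if, on $\B$ and for all small $\delta$,
\begin{align}
-\delta\,\partial_\delta f_\delta&\le-\mu\delta^2\Delta f_\delta+\beta|f_\delta|+e(\delta),\label{eq:M1}\\
\delta^2\nabla^2f_\delta&\preceq\big(C|f_\delta|+e(\delta)\big)I.\label{eq:M2}
\end{align}

\begin{lemma}\label{lem:heat}
(a) There is an admissible triple with $\beta=0$ and $e(\delta)=o(\delta^3)$.

(b) There is an admissible triple with $\beta=3$ such that $e(\delta)=o(\delta^r)$ if $r\le7$, and $e(\delta)=O(\delta^8)$ if $r\ge8$. For TCSF with $d=1$, one may take $e=0$.
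\end{lemma}

\begin{proof}
For $x\in\B$ put $\psi(u)=-f(x+\delta u)$, which is non-negative on any fixed ball when $\delta$ is small. Define
\[
\mathcal L\psi=\E\big[\beta\psi(U)+\mu\Delta\psi(U)-U\cdot\nabla\psi(U)\big].
\]
Then \eqref{eq:M1} says $\mathcal L\psi\ge-e$, and \eqref{eq:M2} says $-\E\nabla^2\psi(U)\preceq(C\E\psi(U)+e)I$.

Let $\psi_0$ be the Taylor polynomial of $\psi$ at zero of degree $\min\{r,7\}$. On any fixed ball, uniformly in $x\in\B$, we have $\|\psi-\psi_0\|_{C^2}\le e_0(\delta)$. Here $e_0$ is non-decreasing, with $e_0=o(\delta^r)$ if $r\le7$ and $e_0=O(\delta^8)$ otherwise. By equivalence of norms on polynomials of degree at most seven,
\[
\|\E\nabla^2\psi_0(U)\|\le C\E|\psi_0(U)|\le C(\E\psi(U)+e_0).
\]
This proves \eqref{eq:M2} with $e=Ce_0$.

The functional $\mathcal L$ is invariant under orthogonal maps. Its action on polynomials is therefore determined by the numbers $l_j=\mathcal L(|u|^{2j})$. Write $M_j=\E|U|^{2j}$. For $\beta=0$ and $\mu=M_1/d$ we have $l_0=l_1=0$. So $\mathcal L$ annihilates polynomials of degree at most three, and $\mathcal L\psi=o(\delta^3)$. This proves (a).

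For (b), first exclude TCSF with $d=1$. Since $M_j=\frac d{d+2j}\E S^j$, the numbers
\[
t_j=(d+2j-2)\frac{M_{j-1}}{M_j}=(d+2j)\frac{\E S^{j-1}}{\E S^j}
\]
satisfy $\frac{d+2}{d+4}t_2\le t_1\le t_2\le t_3$, by Lemma~\ref{lem:radius}. Take $\beta=3$ and $\mu=1/t_2$. Then
\[
l_0=3,\qquad l_1=M_1\Big(1+\frac{2t_1}{t_2}\Big),\qquad l_2=3M_2,\qquad l_3=3M_3\Big(\frac{2t_3}{t_2}-1\Big).
\]
All four are positive. Moreover $l_0l_2>9M_1^2\ge l_1^2$, and
\[
\frac{l_1l_3}{l_2^2}=\frac{d+4}{3(d+2)}\Big(1+\frac{2t_1}{t_2}\Big)\Big(2-\frac{t_2}{t_3}\Big)\ge\frac13\Big(\frac{d+4}{d+2}+2\Big)>1 .
\]
So the matrices $A_0=(l_{i+j})_{i,j=0}^1$ and $A_1=(l_{i+j+1})_{i,j=0}^1$ are positive definite.

We now use the standard construction of Gauss quadrature. The matrix $A_0^{-1}A_1$ is self-adjoint and positive for the inner product defined by $A_0$, and it maps $(1,0)$ to $(0,1)$. Its spectral measure at $(1,0)$ is thus a finitely supported positive measure on $(0,\infty)$ with moments $l_0,\dots,l_3$. Spread each atom $t$ uniformly over the sphere $|u|^2=t$. This gives a compactly supported positive measure $\nu$ on $\R^d$ that agrees with $\mathcal L$ on polynomials of degree at most seven. Consequently
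\[
\mathcal L\psi\ge\int\psi\,d\nu-Ce_0\ge-Ce_0 .
\]

For TCSF with $d=1$, take $\beta=3$ and $\mu=1$. Here $K(u)=(1+u^2)^{-1}-\frac12$ on $[-1,1]$, and integration by parts gives
\[
\int_{-1}^1(3\psi+\psi''-u\psi')K\,du=\frac{\psi(1)+\psi(-1)}2+\int_{-1}^1\psi\,\frac{2u^2(1-u^2)(3+u^2)}{(1+u^2)^3}\,du\ge0 .
\]
Likewise $-\int\psi''K\le-\int_{-1}^1\psi K''\le4\int\psi K$, since $-K''\le4K$ on $(-1,1)$. So both inequalities hold with $e=0$.
\end{proof}

\subsubsection{A volume inequality}

Fix an admissible triple with $\lambda:=\theta-\beta\phi>0$. Put $s_k=\gamma_k/\delta_k$ and $h_k=c\gamma_k$, and define $T_k$, $b_k$ and $\Theta_k$ by
\[
\E N_kN_k^{\top}=2h_kT_kI,\qquad h_kb_k=\mu\phi\delta_k^2/k,\qquad\Theta_k=T_k+b_k .
\]
Then $T_k$ and $b_k$ are positive multiples of $k^{-(\alpha-2\phi)}$ and $k^{-(1-\alpha+2\phi)}$, respectively. In particular,
\begin{equation}\label{eq:scales}
\Theta_k\asymp k^{-\theta}\ge k^{-1/2},\qquad b_kT_k\asymp k^{-1},\qquad s_k^2\asymp\gamma_kT_k,\qquad\frac{\gamma_k^2}{h_kb_k}\asymp ks_k^2\to0 .
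\end{equation}

Fix $0<\epsilon<\min\{\alpha-\phi-\frac12,\ \phi,\ \theta\}$. Let $v$ be zero or a signed coordinate vector, and set $v_k=k^\epsilon v$. Let $n_0>k_0$ be large. In particular, we require $x\mapsto\gamma_kD_{\delta_k}(x,u)$ to be $\frac12$-Lipschitz for $k\ge n_0$ and $|u|\le1$. Define
\begin{gather*}
a_k=N_k\cdot\big(\Theta_k^{-1}\nabla f_{\delta_k}(x_{k+1})+v_k\big),\qquad J_k=\operatorname{div}_xD_{\delta_k}(x_k,u_k),\\
\ell_k=\log(1+\tanh a_k)+\log(1-\gamma_kJ_k),\qquad L_n^v=\sum_{k=n_0}^{n-1}\ell_k .
\end{gather*}

\begin{lemma}\label{lem:volume}
Let $p_n\ge0$ be numbers and $A_n$ Borel sets with $\sum_np_n\operatorname{vol}(A_n)<\infty$. Then, almost surely,
\[
\sum_{n\ge n_0}p_n\exp(L_n^v)\,\mathbf 1\{x_n\in A_n\}<\infty .
\]
\end{lemma}

\begin{proof}
For fixed $(u_k,\eta_k)$, the map $x_k\mapsto x_{k+1}$ is a diffeomorphism of $\R^d$. Its derivative differs from the identity by a matrix of rank at most one, so its Jacobian determinant is $1-\gamma_kJ_k$. For Borel $\psi\ge0$, a change of variables gives
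\[
\int\E\big[\exp(\ell_k)\psi(x_{k+1})\mid x_k=x\big]dx
=\int\E\Big[1+\tanh\big(N_k\cdot(\Theta_k^{-1}\nabla f_{\delta_k}(y)+v_k)\big)\Big]\psi(y)\,dy .
\]
The right side equals $\int\psi$, because $N_k$ is symmetric. Iterating,
\[
\int\E\big[\exp(L_n^v)\mathbf 1\{x_n\in A_n\}\mid x_{n_0}=x\big]dx=\operatorname{vol}(A_n).
\]
So the series converges almost surely for Lebesgue-almost every value of $x_{n_0}$.

It remains to check that $x_{n_0}$ has a density. Given $x_{n_0-1}$, the next step is along a uniformly distributed direction. Given also $u_{n_0-1}$, its signed length has a density by Assumption~\ref{as:noise}. A null set meets almost every line through $x_{n_0-1}$ in a one-dimensional null set, so it is hit with probability zero.
\end{proof}

\subsubsection{A pathwise lower bound}

Let $\Omega=\{x_k\to0\text{ and }x_k\in\B\text{ for all }k\ge n_0\}$. It suffices to prove $\Prob(\Omega)=0$ for every large $n_0$. Put
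\[
V_k=f_{\delta_k}(x_k),\qquad z_k=|V_k|/\Theta_k,\qquad Y_n=\sum_{k=n_0}^{n-1}k^\epsilon X_k .
\]
In statements about a whole trajectory, the constants in $O(\cdot)$ may be random.

\begin{lemma}\label{lem:path}
There are deterministic $\pi_k>0$, with $\pi_k\asymp1/k$ and $\prod_{k=n_0}^{n-1}(1+\pi_k)\asymp n^\lambda$, such that almost surely on $\Omega$,
\begin{equation}\label{eq:path}
L_n^v\ge Z_n-z_n+2v\cdot Y_n-\mathcal E_n-O(1).
\end{equation}
Here $Z_n=\sum_{k=n_0}^{n-1}\pi_kz_k$ and $\mathcal E_n=C\sum_{k=n_0}^{n-1}k^{\theta-1}e(\delta_k)$.
\end{lemma}

\begin{proof}
We suppress the index $k$ where possible, and write
\[
g=\nabla f_{\delta_k}(x_k),\qquad H=\nabla^2f_{\delta_k}(x_k),\qquad q=g/\Theta+v_k,\qquad D=D_{\delta_k}(x_k,u_k).
\]
All conditional moments are taken on $\{x_k\in\B\}$. There $g$, $H$, $J$ and $\Theta q$ are bounded, $|D|\le C(|g|+\delta)$, and $\E_k(|N|^4+|X|^4)\le Cs^4$.

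\emph{Step 1: expansion.} With $\delta(t)=\delta_0t^{-\phi}$,
\[
f_{\delta_{k+1}}-f_{\delta_k}=\int_k^{k+1}\frac\phi t\,(-\delta\,\partial_\delta f_\delta)\big|_{\delta=\delta(t)}\,dt .
\]
Apply \eqref{eq:M1} at $x_{k+1}$, and use that $f_\delta$ and $\Delta f_\delta$ are Lipschitz in $(x,\delta)$ for $x\in\B$. Together with Taylor's formula for $f_{\delta_k}$, this gives on $\Omega$
\begin{equation}\label{eq:dV}
V_{k+1}-V_k\le g\cdot X+\tfrac12X^\top HX-hb\tr H+\frac\phi k\big(\beta|V_k|+e(\delta)\big)+C\Big(|X|^3+\frac{|X|}k+\frac1{k^2}\Big).
\end{equation}
Since $\log(1+\tanh a)=a-\log\cosh a$, we have $\ell\ge a-\frac12a^2-\gamma J-C\gamma^2$. Expanding the gradient in the definition of $a$ gives
\[
a\ge N\cdot q+\frac{N^\top HX-C|N||X|^2}\Theta,\qquad|a-N\cdot q|\le\frac{C|N||X|}\Theta .
\]
The second estimate, Young's inequality and $1/(b\Theta)\le Ck$ yield
\[
a^2\le\Big(1+\frac b{2\Theta}\Big)(N\cdot q)^2+Ck|N|^2|X|^2 .
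\]
Also $X=N-\gamma D$, so $N^\top HX-\frac12X^\top HX=\frac12N^\top HN-\frac12\gamma^2D^\top HD$. Combining these facts with \eqref{eq:dV},
\begin{equation}\label{eq:onestep}
\ell-\frac{V_{k+1}-V_k}\Theta-2v_k\cdot X\ge R-\frac\phi k\Big(\beta z+\frac{e(\delta)}\Theta\Big)-C\rho,
\end{equation}
where
\begin{align*}
R&=\frac{\gamma g\cdot D+\frac12N^\top HN-\frac12\gamma^2D^\top HD+hb\tr H}\Theta-\gamma J
-\frac12\Big(1+\frac b{2\Theta}\Big)(N\cdot q)^2+v_k\cdot(N-2X),\\
\rho&=\gamma^2+k|N|^2|X|^2+\Theta^{-1}\big(|N||X|^2+|X|^3+|X|/k+k^{-2}\big).
\end{align*}
By \eqref{eq:scales}, $\E_k\rho\le C(\gamma^2+ks^4+k^{1/2}s^3+k^{-1/2}s+k^{-3/2})$. This is summable because $\alpha-\phi>\frac12$. Hence $\sum\rho_k<\infty$ almost surely on $\Omega$.

\emph{Step 2: the mean of $R$.} We have $\E_k\gamma D=hg$ and $\E_k\gamma J=h\tr H$. The terms in $\tr H$ cancel because $\Theta=T+b$. Using $|g|^2/\Theta+2v_k\cdot g=\Theta(|q|^2-|v_k|^2)$, we obtain
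\[
\E_kR=h\Big(\Theta-T-\frac{bT}{2\Theta}\Big)|q|^2-h\Theta|v_k|^2-\frac{\gamma^2}{2\Theta}\E_kD^\top HD .
\]
The first term is at least $\frac12hb|q|^2$. By \eqref{eq:M2} and the boundedness of $H$,
\[
D^\top HD\le C\big(|g|^2+|V_k|+e(\delta)\big),\qquad\text{while}\qquad|g|^2/\Theta^2\le2|q|^2+2|v_k|^2 .
\]
Let $\omega_k=k^{2\epsilon}(s_k^2+\delta_k^2/k)$, which is summable by the choice of $\epsilon$. Since $\gamma^2=o(hb)$, for large $k$ we get
\begin{equation}\label{eq:meanR}
\E_kR\ge\tfrac14hb|q|^2-C\gamma^2\big(z+e(\delta)/\Theta\big)-C\omega_k .
\end{equation}

\emph{Step 3: the fluctuation of $R$.} Bounding the second moment of each random term of $R$ gives
\[
\operatorname{Var}_kR\le C\Big(\frac{\gamma^2|g|^2}{\Theta^2}+\frac{s^4}{\Theta^2}+\gamma^2+s^4|q|^4+k^{2\epsilon}s^2\Big)\le Chb|q|^2+C\omega_k .
\]
Here we used $s^2\le C\gamma\Theta$ and the boundedness of $\Theta q$. Consider the martingale
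\[
M_n=\sum_{k=n_0}^{n-1}(R_k-\E_kR_k)\mathbf 1\{x_k\in\B\}.
\]
Almost surely, it converges if $\langle M\rangle_\infty<\infty$ and is $o(\langle M\rangle_n)$ otherwise. In both cases, $M_n+\frac14\sum_{k<n}h_kb_k|q_k|^2$ is bounded below.

\emph{Step 4: summation.} On $\Omega$ we have $V_k\le0$, and $\Theta_k$ decreases. Summation by parts gives
\[
\sum_{k=n_0}^{n-1}\frac{V_{k+1}-V_k}{\Theta_k}\ge-z_n+\sum_{k=n_0}^{n-1}\Big(1-\frac{\Theta_k}{\Theta_{k-1}}\Big)z_k .
\]
Now sum \eqref{eq:onestep}, using \eqref{eq:meanR}, Step~3 and $\gamma_k^2=o(1/k)$. This proves \eqref{eq:path} with
\[
\pi_k=1-\frac{\Theta_k}{\Theta_{k-1}}-\frac{\beta\phi}k-C\gamma_k^2 .
\]
We have $k\pi_k\to\lambda>0$. Moreover, $\log(1+\pi_k)$ differs from $\log(\Theta_{k-1}/\Theta_k)-\beta\phi/k$ by a summable sequence. This gives the estimate on the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
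We derive a contradiction on almost every trajectory in $\Omega$. Lemma~\ref{lem:volume} with $p_n=n^{-2}$ and $A_n=\B$ gives $L_n^v\le2\log n+O(1)$ for each of the finitely many $v$. By \eqref{eq:path}, for large $n$,
\begin{equation}\label{eq:apriori}
Z_n+2\|Y_n\|_\infty\le z_n+\mathcal E_n+3\log n .
\end{equation}
Since $Z_{n+1}=Z_n+\pi_nz_n$, it follows that $Z_{n+1}\ge(1+\pi_n)Z_n-\pi_n(\mathcal E_n+3\log n)$. Divide by $\prod_{k\le n}(1+\pi_k)$ and sum from $n$ to infinity. This shows that
\begin{equation}\label{eq:gronwall}
Z_n=o(n^\lambda)\quad\Longrightarrow\quad Z_n=O\Big(n^\lambda\sum_{k\ge n}k^{-1-\lambda}(\mathcal E_k+\log k)\Big).
\end{equation}

We claim that some admissible triple has
\begin{equation}\label{eq:good}
\lambda>0,\qquad Z_n=o(n^\lambda),\qquad\mathcal E_n=o(\log n).
\end{equation}
For the triple of Lemma~\ref{lem:heat}(a), $\lambda=\theta$, and $Z_n=o(n^\theta)$ because $V_k\to0$. If $\theta\le3\phi$, this triple satisfies \eqref{eq:good}.

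If $\theta>3\phi$, the same triple has $\mathcal E_n=o(n^{\theta-3\phi})$, so \eqref{eq:gronwall} gives $Z_n=o(n^{\theta-3\phi})$. For every triple, $Z_n\asymp\sum_{k=n_0}^{n-1}k^{\theta-1}|V_k|$. The bound therefore carries over to the triple of Lemma~\ref{lem:heat}(b), which has $\lambda=\theta-3\phi$. For that triple, each of the hypotheses (i)--(iii) gives $e(\delta_k)=o(k^{-\theta})$, and so $\mathcal E_n=o(\log n)$. This proves the claim.

Use a triple satisfying \eqref{eq:good}. By \eqref{eq:gronwall}, \eqref{eq:apriori} and \eqref{eq:path},
\begin{equation}\label{eq:three}
\sum_{k=n_0}^n\frac{z_k}k=O(\log n),\qquad|Y_n|=O(z_n+\log n),\qquad L_n^0\ge-z_n-o(\log n).
\end{equation}
The first bound shows that, for a sufficiently large random $M$, the set $\mathcal I=\{n:z_n\le M\}$ satisfies $\sum_{n\in\mathcal I}1/n=\infty$.

Since $x_k\to0$, we have $x_n=-\sum_{k\ge n}k^{-\epsilon}(Y_{k+1}-Y_k)$. Sum by parts, letting the upper limit tend to infinity along $\mathcal I$. Applying \eqref{eq:three} on dyadic blocks, we get for $n\in\mathcal I$
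\[
|x_n|\le n^{-\epsilon}|Y_n|+C\sum_{k>n}k^{-1-\epsilon}|Y_k|=O(n^{-\epsilon}\log n).
\]

Finally, take $A_n=\{|x|\le n^{-\epsilon/2}\}$ and $p_n=n^{-1+\epsilon/4}$, so that $\sum p_n\operatorname{vol}(A_n)<\infty$. For all large $n\in\mathcal I$, we have $x_n\in A_n$ and $p_n\exp(L_n^0)\ge1/n$. The series in Lemma~\ref{lem:volume} therefore diverges, which is the required contradiction.
\end{proof}

\section{Conclusions and future work}

The noise in the TCSF estimator does not by itself prevent convergence to a maximum. Under Assumptions~\ref{as:gain}--\ref{as:noise} and in sufficiently high dimension, the dividing line for $C^r$ objectives is $\theta=\min\{r,8\}\phi$. The number eight appears because the smoothing obeys a maximum principle, with a zeroth-order term, on non-negative polynomials of degree at most seven. In high dimension that principle fails at degree eight.

Three questions remain open. We have not settled the boundary case $\theta=8\phi$ for $r\ge8$. We do not know the least dimension in which TCSF can be trapped; for $r=3$ it lies between two and six. Finally, the avoidance proof uses noise that does not depend on the parameter, and it would be useful to know how much dependence it can tolerate.

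\end{document}
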